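\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Efficient Estimation under Equality Constraints when the Dimension Is of the Order of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equality constraints on a Euclidean parameter lower the information bound, and in fixed dimension the lowered bound can be attained. We determine what constraints are worth when the dimension is of the order of the sample size $n$. For smooth i.i.d.\ models with any number of constraints we prove a convolution theorem and a local asymptotic minimax theorem with exact constant. Over balls of radius $n^{-a}$ with $J<1/(2a)<J+1$, the minimax risk among all estimators of a smooth functional is the Bhattacharyya bound of order $J$. These bounds agree with the classical one in dimension $o(n)$, but they may all differ in dimension of order $n$. For $o(n)$ polynomial constraints on the mean of an otherwise unknown distribution, we construct one estimator that attains the resulting semiparametric bound throughout the model.
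\end{abstract}

\section{Introduction}\label{intro}

Consider independent observations $X_1,\dots,X_n$, each distributed as $X$ according to a member of a parametric or semiparametric model $\cP$ with Euclidean parameter $\theta\in\R^k$ and information matrix $I$. A smooth map $S:\R^k\to\R^d$ with Jacobian $\dot S$ of rank $d$ defines the submodel $\cQ$ in which $S(\theta)=0$. We want to estimate a smooth real function $\psi(\theta)$, for instance a coordinate of $\theta$. For fixed $k$, Klaassen and Susyanto \cite{KS16} show that the information bound within $\cQ$ is
\begin{equation}\label{B1}
B_1=\dot\psi I^{-1}\dot\psi^T-\dot\psi I^{-1}\dot S^T\bigl(\dot SI^{-1}\dot S^T\bigr)^{-1}\dot SI^{-1}\dot\psi^T ,
\end{equation}
and they turn any efficient estimator within $\cP$ into an estimator that attains it; see also \cite{KS15}.

One of their illustrations is a normal mean on the unit circle. Replace the circle by the unit sphere in $\R^k$, and let $k/n\to\gamma>0$. Their estimator of a coordinate $\theta_1\ne0$ is then inconsistent. Moreover, no other estimator attains the bound $B_1=1-\theta_1^2$ uniformly over a neighborhood. The correct bound turns out to be $1-2\theta_1^2/(2+\gamma)$.

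This paper gives the general theory behind this formula. We allow the dimension $m=k-d$ of the constrained parameter set to be of order $n$, and we put no restriction on $d$. Let $B_J$ be $n$ times the Bhattacharyya bound \cite{Bha} of order $J$ within $\cQ$. This is the variance bound for \emph{unbiased} estimators that uses the first $J$ derivatives of the likelihood. Our main result states that in smooth models
\begin{equation}\label{main}
\inf_{T_n}\ \sup_{S(\theta)=0,\ |\theta-\theta_0|\le n^{-a}} nE_\theta\bigl(T_n-\psi(\theta)\bigr)^2=B_J+o(1),
\qquad \frac1{2J+2}<a<\frac1{2J},
\end{equation}
where the infimum is over \emph{all} estimators. It comes with a convolution theorem and a lower bound for general loss functions. In particular, every $B_J$ is a lower bound over a fixed neighborhood. For $m=o(n)$ all $B_J$ merge with \eqref{B1}, whereas for $m$ of order $n$ they may form a strictly increasing sequence. If $d=o(n)$, then $B_J$ has the form \eqref{B1}, with inner products of gradients replaced by inner products of Taylor polynomials. If in addition $\theta$ is the mean of an otherwise unknown distribution and $\psi$ and $S$ are polynomials, we give a single estimator that is efficient throughout $\cQ$.

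The classical theory of constrained estimation is of first order; see \cite{AS,GH} for parametric models and \cite{BKRW} for nonparametric ones. So are its recent extensions to parameter manifolds \cite{SLL}, to arbitrary constraint sets \cite{DL}, and to nested Markov models \cite{NGL}. Ritov and Bickel \cite{RB} showed that first order bounds need not be attainable in large models.

For smooth functionals of an unconstrained parameter of growing dimension, Nemirovski \cite{Nem}, Koltchinskii and Zhilova \cite{KZ}, and Koltchinskii \cite{Kol} determine when the first order bound can be attained. In a full $k$-dimensional model their efficiency results concern $k=o(n)$. Robins et al.\ \cite{Rob08} build estimators from higher order scores and relate them to Bhattacharyya bounds. Our local estimators are of this type. The accompanying minimax theory \cite{Rob09} concerns rates rather than constants. Exact optimality results with a nonnegligible second order term are known in particular Gaussian problems, for quadratic estimators in \cite{DN} and for many instruments in \cite{Hahn,CJ}. We are not aware of a general version of H\'ajek's theorems \cite{Haj70,Haj72} in which higher order terms contribute to the bound, even for $d=0$.

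To pass from unbiased to arbitrary estimators we average over a prior, in the tradition of \cite{HL,GL}. The prior has to be almost annihilated by a differential operator of order $J$ in $m$ variables. For $J\ge3$ the evolution generated by such an operator does not preserve positivity. The key step is to solve the evolution equation approximately within the positive densities, by an expansion of WKB type whose terms are bounded uniformly for $m=O(n)$.

Section \ref{scores} introduces the bounds $B_J$ and derives the projection formula. The convolution and minimax theorem is proved in Section \ref{lam}, and the efficient estimator is constructed in Section \ref{est}. The examples in Section \ref{ex} show, among other things, that our conditions on $m$ and $d$ are sharp. Section \ref{concl} concludes, and the prior is constructed in Appendix \ref{app}.

\section{Higher Order Scores and Projection}\label{scores}

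The order $J$ is fixed. All other objects, including $k,d,\psi,S$ and the model, may depend on $n$, which we take to be large. The positive constants $c,C,C_j$ do not depend on $n$, and \emph{bounded} means bounded uniformly in $n$. We write $(n)_r=n(n-1)\cdots(n-r+1)$. A tensor of order $j$ is a $j$-linear map $T$, with norm
$$\|T\|=\sup\{|T[v_1,\dots,v_j]|:\ |v_1|=\dots=|v_j|=1\}.$$
For real valued tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the entrywise inner product and norm, and $|T|_n=n^{(1-j)/2}\|T\|_2$. For a tensor valued function $h$ of $X\sim P$, let $\|h\|_P$ be the supremum of the $L_2(P)$-norms of $h[v_1,\dots,v_j]$ over unit vectors.

In this section and the next, $\cP=\{P_\theta\}$ is parametric with densities $p_\theta$, and nuisance parameters are included in $\theta$. The lower bounds carry over to every semiparametric model containing $\cP$. We fix $\theta_0$ with $S(\theta_0)=0$ and assume the following for all $\theta,\theta'$ within distance $c$ of $\theta_0$.
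\begin{itemize}
\item[(R1)] $p_\theta(x)$ is positive and infinitely differentiable in $\theta$. The scores $\ell_j(x;\theta)=p^{(j)}_\theta(x)/p_\theta(x)$ satisfy $E_{\theta'}(\ell_j(X;\theta)[v_1,\dots,v_j])^4\le C_j$ for all $j\ge1$ and all unit vectors $v_i$.
\item[(R2)] $\|\psi^{(j)}(\theta)\|+\|S^{(j)}(\theta)\|\le C_j$ for all $j\ge1$.
\item[(R3)] $I(\theta_0)\ge c\,\Id$, $\dot S(\theta_0)\dot S^T(\theta_0)\ge c\,\Id$, and $m=k-d\le Cn$.
\end{itemize}
The case $d=0$ is allowed. Condition (R1) holds, for example, in the normal location model, and in normal linear and logistic regression with standard normal covariates. By Taylor's formula and Fubini's theorem, it allows differentiation under the integral sign of the mean of any statistic whose second moment is bounded in $\theta$.

Let the columns of $L$ be an orthonormal basis of the kernel of $\dot S(\theta_0)$, and put $(u,s)=(L^T(\theta-\theta_0),S(\theta))$. The constants in the inverse function theorem do not depend on the dimension. Hence $\theta$ is a function of $(u,s)$ on a ball of fixed radius, with bounded derivatives of each order. By the chain rule, (R1)--(R3) hold in these coordinates too. Near $\theta_0$ the model $\cQ$ is given by $s=0$, and we write $P_u$, $\psi(u)$ and $\ell_j(\cdot;u)$, $u\in\R^m$, for its distributions, its functional and its scores.

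Let $T$ be a tensor of order $j$ on $\R^m$, and let $\p$ be a partition of $\{1,\dots,j\}$ into $r$ blocks. For each block $b$, let $h_b(X)$ be a tensor of order $|b|$. Define
\begin{equation}\label{U}
U(T,\p,h)=n^{1/2-j}\sum\Bigl\langle T,\bigotimes_{b\in\p}h_b(X_{i_b})\Bigr\rangle ,
\end{equation}
where the sum is over all $(n)_r$ choices of distinct $i_b\in\{1,\dots,n\}$.

\begin{lem}\label{tensor}
\begin{itemize}
\item[(a)] $\|T\|_2^2\le m^{j-1}\|T\|^2$, and hence $|T|_n\le C\|T\|$.
\item[(b)] Contract $T$, on disjoint groups of its indices, with tensors $T_1,\dots,T_r$ of orders $j_1,\dots,j_r\ge1$. The resulting tensor or scalar has norm at most $m^{j_1+\dots+j_r-r}\|T\|\prod_i\|T_i\|$.
\item[(c)] If all $h_b$ have mean zero under $P$, then the $L_2(P^n)$-norm of $U(T,\p,h)$ is at most $C|T|_n\prod_b\|h_b\|_P$.
\end{itemize}
\end{lem}

\begin{proof}
Fixing all indices but one of a tensor leaves a vector whose length is at most the norm of the tensor. Applying this to $T$ gives (a), and applying it to each $T_i$ gives (b).

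In \eqref{U}, summands with different sets $\{i_b\}$ are orthogonal. So $EU^2$ is at most $r!\,n^{1-2j+r}$ times the second moment of one summand. Fix all indices but one in each block. This splits the summand into $m^{j-r}$ terms, in each of which a slice $T_\alpha$ of $T$ is applied to $r$ independent random vectors with covariance matrices at most $\|h_b\|_P^2\,\Id$. Such a term has $L_2$-norm at most $\|T_\alpha\|_2\prod_b\|h_b\|_P$. Finally, $\sum_\alpha\|T_\alpha\|_2\le m^{(j-r)/2}\|T\|_2$.
\end{proof}

We shall work with arrays $A=(A_1,\dots,A_J)$ of symmetric tensors of orders $1,\dots,J$ on $\R^m$. Put $\|A\|=\max_j\|A_j\|$ and $\langle A,A'\rangle_n=\sum_jn^{1-j}\langle A_j,A_j'\rangle$, with corresponding norm $|A|_n$. For a function $f$ of $u$ let $[f]_u=(f^{(1)}(u),\dots,f^{(J)}(u))$ and $[f]=[f]_0$. With $L_u=\prod_ip_u(X_i)$, define a differential operator and its score by
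\begin{equation}\label{DA}
D_Af(u)=n^{-1/2}\langle A,[f]_u\rangle_n,\qquad Z_A(u)=\frac{D_AL_u}{L_u},\qquad Z_A=Z_A(0).
\end{equation}
Leibniz's rule gives
\begin{equation}\label{ZA}
Z_A(u)=\sum_{j=1}^J\sum_{\p}U\bigl(A_j,\p,\ell(\cdot;u)\bigr),
\end{equation}
where block $b$ carries the score $\ell_{|b|}(\cdot;u)$. Let $Y_A$ be the part of $Z_A$ that comes from partitions into singletons. The information operator $\cI$, the efficient statistic $Z^*$ and the bound $B_J$ are defined by
\begin{equation}\label{BJ}
\begin{gathered}
\langle A',\cI A\rangle_n=E_0Z_{A'}Z_A,\qquad A^*=\cI^{-1}[\psi],\\
Z^*=Z_{A^*},\qquad B_J=\langle A^*,[\psi]\rangle_n=E_0(Z^*)^2 .
\end{gathered}
\end{equation}
Say that a square integrable statistic $T_n$ \emph{matches} $\psi$ if $\int T_nL_0^{(j)}=\psi^{(j)}(0)$ for $j=1,\dots,J$. This property does not depend on the coordinates, and it is inherited by submodels. It means that $Z^*$ is the projection of $\sqrt n\,T_n$ on the space of all $Z_A$. Hence $B_J$ is the minimum of $n\Var_0T_n$ over all matching statistics. For $J=1$ this is \eqref{B1}.

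We have no bound on $\|A^*\|$, and shall use the following approximation instead.

\begin{lem}\label{local}
We have $c\,\Id\le\cI\le C\,\Id$. For every $\eps>0$ there are arrays $A,A'$ with
\begin{equation}\label{approx}
\|A\|+\|A'\|\le C_\eps,\qquad |A-A^*|_n+|A'|_n\le\eps ,
\end{equation}
such that the statistic $T_\eps=\psi(\theta_0)+n^{-1/2}(Z_A+Y_{A'})$ has the following properties. For fixed $\eps$, its mean has bounded derivatives of each order within $\cP$. Within $\cQ$, its mean has the same Taylor polynomial of degree $J$ at $u=0$ as $\psi$.
\end{lem}

\begin{proof}
The upper bound on $\cI$ follows from \eqref{ZA} and Lemma \ref{tensor}(c). Terms of \eqref{ZA} with different numbers of blocks are orthogonal. Among the terms with $r$ blocks, the one with $j=r$ has second moment
$$r!\,(n)_r\,n^{1-2r}\langle A_r,I_0^{\otimes r}A_r\rangle\ge c|A_r|_n^2,$$
where $I_0$ is the Fisher information for $u$. The other ones have $j>r$ and $L_2$-norm at most $C|A_j|_n$. Descending induction on $r$ gives $|A|_n^2\le CE_0Z_A^2$.

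Put $\mu_j(\theta)=E_\theta\ell_j(X;0)$. This tensor vanishes at $\theta_0$, and by (R1) it has bounded derivatives of each order. For a partition with $r$ blocks,
\begin{equation}\label{mean}
E_\theta\,n^{-1/2}U\bigl(A_j,\p,\ell(\cdot;0)\bigr)=(n)_r\,n^{-j}\Bigl\langle A_j,\bigotimes_{b\in\p}\mu_{|b|}(\theta)\Bigr\rangle .
\end{equation}
By Lemma \ref{tensor}(b) and the product rule, the $i$th derivative of \eqref{mean} has norm at most $C_i\|A_j\|$.

Differentiation under the integral sign gives $\cI A=[n^{-1/2}E_uZ_A]$. Similarly, the operator $\cH A=[n^{-1/2}E_uY_A]$ satisfies $\langle A',\cH A\rangle_n=E_0Z_{A'}Y_A$. Therefore $\cI$ and $\cH$ are bounded for both norms $\|\cdot\|$ and $|\cdot|_n$. By \eqref{mean}, $\cH$ is block triangular with diagonal blocks $r!\,(n)_r\,n^{-r}I_0^{\otimes r}$. So $\cH^{-1}$ is bounded for both norms as well.

Now take $A=C^{-1}\sum_{i<K}(\Id-\cI/C)^i[\psi]$, where $C$ is an upper bound for $\cI$, and $A'=\cH^{-1}([\psi]-\cI A)$. Both norms of $[\psi]$ are bounded. Hence \eqref{approx} holds for a number $K$ that depends on $\eps$ but not on $n$. Finally, $\cI A+\cH A'=[\psi]$ and $E_0T_\eps=\psi(\theta_0)$.
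\end{proof}

If $k=O(n)$, all of the above applies to $\cP$ itself. We then write $V(f,g)=\langle[f],\cI^{-1}[g]\rangle_n$, computed within $\cP$, and we use this notation componentwise for vector valued functions.

\begin{thm}\label{proj}
Assume (R1)--(R3). If $m=o(n)$, then $B_J=B_1+o(1)$. If $d=o(n)$, then
\begin{equation}\label{schur}
B_J=V(\psi,\psi)-V(\psi,S)\,V(S,S)^{-1}V(S,\psi)+o(1).
\end{equation}
\end{thm}

\begin{proof}
Let $m=o(n)$. The array $A$ from Lemma \ref{local} has $|A_j|_n\to0$ for $j\ge2$, by Lemma \ref{tensor}(a). As $\eps$ is arbitrary, the distance from $Z^*$ to the space of first order scores tends to zero. The projection of $Z^*$ on that space has variance $B_1$.

Let $d=o(n)$. We have $V(S,S)\ge\dot SI^{-1}\dot S^T\ge c\,\Id$, and the main term in \eqref{schur} is the minimum of $V(\psi-\lambda^TS,\psi-\lambda^TS)$ over $\lambda\in\R^d$. A statistic that matches $\psi-\lambda^TS$ within $\cP$ matches $\psi$ within $\cQ$. So this minimum is at least $B_J$.

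Conversely, $f(\theta)=E_\theta T_\eps$ satisfies $V(f,f)\le n\Var_0T_\eps\le B_J+C\eps$. Work in the coordinates $(u,s)$, and choose $\lambda$ such that $g=f-\psi+\lambda^Ts$ has vanishing $s$-gradient at $0$. All pure $u$-derivatives of $g$ up to order $J$ vanish at $0$. Thus $g^{(1)}(0)=0$, and for $2\le j\le J$ every nonzero entry of $g^{(j)}(0)$ has at least one $s$-index. Fixing this index and using Lemma \ref{tensor}(a), we get
$$\|g^{(j)}(0)\|_2^2\le j\,d\,k^{j-2}\|g^{(j)}(0)\|^2 .$$
Hence $V(g,g)\le C|[g]|_n^2\le C_\eps d/n\to0$. Since $\psi-\lambda^TS=f-g$, the minimum is at most $B_J+C\eps+o(1)$.
\end{proof}

\section{Convolution and Minimax Theorem}\label{lam}

By Lemma \ref{local} the sequence $B_J$ is bounded in $n$. After passing to subsequences we may therefore assume that it converges. The main theorem is the following.

\begin{thm}\label{mainthm}
Assume (R1)--(R3) and $B_J\to B$. Let $1/(2J+2)<a<1/(2J)$ and $\Theta_n=\{\theta:S(\theta)=0,\ |\theta-\theta_0|\le n^{-a}\}$.
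\begin{itemize}
\item[(a)] There are estimators $T_n^*$ such that, uniformly on $\Theta_n$, $\sqrt n(T_n^*-\psi(\theta))$ converges in distribution to $\cN(0,B)$ and its second moment converges to $B$. Under $\theta_0$, also $Z^*$ converges in distribution to $\cN(0,B)$.
\item[(b)] For all estimators $T_n$ and every continuous nondecreasing function $w:[0,\infty)\to[0,\infty)$,
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n}E_\theta\,w\bigl(\sqrt n\,|T_n-\psi(\theta)|\bigr)\ge\int w(|x|)\,d\cN(0,B)(x).$$
\item[(c)] If $\sqrt n(T_n-\psi(\theta_n))$ has the same limit distribution under all sequences $\theta_n\in\Theta_n$, then this limit is the convolution of $\cN(0,B)$ with a probability distribution.
\end{itemize}
In particular, \eqref{main} holds.
\end{thm}

\begin{proof}
Put $\delta=n^{-a}$. In the coordinate $u$, the set $\Theta_n$ lies between the balls of radii $c\delta$ and $\delta$. Fix $\eps$, take $A,A',T_\eps$ from Lemma \ref{local}, and write $\xi=\sqrt n(T_\eps-\psi(u))$. In the first two steps, the $o(1)$ terms are for fixed $\eps$ and uniform in $|u|\le\delta$.

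\emph{Step 1: the error $\xi$ is close to the score.} By Lemma \ref{local},
$$|E_u\xi|\le C_\eps\sqrt n\,\delta^{J+1}=o(1).$$
The derivative of $\ell_j$ is $\ell_{j+1}-\ell_j\otimes\ell_1$. By (R1) we may therefore write
\begin{equation}\label{split}
\ell_j(\cdot;0)=\ell_j(\cdot;u)+e_j+\mu_j(u),\qquad E_ue_j=0,\qquad\|e_j\|_{P_u}+\|\mu_j(u)\|\le C\delta .
\end{equation}
Insert this into $Z_A+Y_{A'}$ and expand multilinearly. The terms that contain only factors $\mu$ add up to the mean. The terms that contain only factors $\ell(\cdot;u)$ give $Z_A(u)$, plus a contribution from $A'$ of $L_2$-norm at most $C\eps$.

Consider any other term. Suppose it has $q\ge0$ factors $\mu$, which occupy $i$ indices in total. Summation over their observation labels gives a constant of size at most $n^q$. By Lemma \ref{tensor}(b), contraction with them gives a tensor of norm at most $C_\eps m^{i-q}\delta^q$. The term is thus of the form \eqref{U}, with order $j-i$, with centered factors, and with a tensor of norm at most $C_\eps\delta^q$. If $q=0$, one of its factors is an $e_j$. In either case its $L_2$-norm is at most $C_\eps\delta$, by Lemma \ref{tensor}(c). Hence
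\begin{equation}\label{close}
\|\xi-Z_A(u)\|_{L_2(P_u^n)}\le C\eps+o(1).
\end{equation}

By (R1), the total variation distance between $P_u$ and $P_0$ is at most $C\delta$. Couple $X\sim P_u$ and $X'\sim P_0$ such that they differ with probability at most $C\delta$. By \eqref{split} and the fourth moment bound, the centered tensors $\ell_j(X;u)-\ell_j(X';0)$ have norm at most $C\delta^{1/4}$. Apply Lemma \ref{tensor}(c) to i.i.d.\ copies of $(X,X')$, replacing one factor at a time. This shows that $Z_A(u)$, computed from the $X_i$, is within $o(1)$ in $L_2$ of $Z_A$, computed from the $X_i'$. With \eqref{approx} and \eqref{close} we obtain, under this coupling,
\begin{equation}\label{coupling}
\|\xi-Z^*\|_{L_2}\le C\eps+o(1).
\end{equation}

\emph{Step 2: an approximate Stein identity.} Let $t$ range over a bounded interval. We apply Leibniz's rule to $D_A(e^{it\xi}L_u)$. The $l$th derivative of $e^{it\xi}$ with respect to $u$ is $e^{it\xi}$ times a sum, over partitions of $\{1,\dots,l\}$ into $q\ge1$ blocks, of the nonrandom tensors $(-it\sqrt n)^q\bigotimes_b\psi^{(|b|)}(u)$. By Lemma \ref{tensor}(b), contracting $A_j$ with such a tensor gives a norm of at most $C_\eps n^{l-q/2}$.

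The terms with $l=0$ give $Z_A(u)$. The terms with $0<l<j$ give scores $Z_{\tilde A}(u)$ with $\|\tilde A\|\le C_\eps n^{-1/2}$. The terms with $l=j$ are of order $n^{(1-q)/2}$, so only $q=1$ contributes. Consequently,
\begin{equation}\label{leibniz}
D_A(e^{it\xi}L_u)=e^{it\xi}L_u\bigl\{Z_A(u)-it\langle A,[\psi]_u\rangle_n+r_n\bigr\},\qquad E_u|r_n|^2=o(1).
\end{equation}
Moreover, $|\langle A,[\psi]_u\rangle_n-B|\le C\eps+o(1)$ by \eqref{BJ}, \eqref{approx} and (R2).

Let $D_A^*$ be the formal adjoint of $D_A$. Lemma \ref{prior} provides a smooth probability density $\pi$ supported in $\{|u|\le c\delta\}$ with $\int|D_A^*\pi|=o(1)$. Let $E_\pi$ refer to the experiment in which $u$ is drawn from $\pi$ and the data from $P_u^n$. For any function $h$ of the data with $|h|\le1$, integration by parts in $u$ gives
$$\Bigl|\iint h\,D_A(e^{it\xi}L_u)\,\pi\Bigr|=\Bigl|\iint h\,e^{it\xi}L_u\,D_A^*\pi\Bigr|\le\int|D_A^*\pi|=o(1).$$
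Together with \eqref{close} and \eqref{leibniz} this yields, uniformly in $h$,
\begin{equation}\label{stein}
\bigl|E_\pi\,h\,e^{it\xi}(\xi-itB)\bigr|\le C\eps(1+|t|)+o(1).
\end{equation}

\emph{Step 3: conclusion.} Let $\eps=\eps_n\to0$ so slowly that the right hand sides of \eqref{coupling} and \eqref{stein} tend to zero, the latter uniformly for bounded $t$. Put $T_n^*=T_{\eps_n}$. We argue as in the characteristic function version of Stein's method \cite{Tik}. By \eqref{stein}, $\Phi(t)=E_\pi he^{it\xi}$ satisfies $\Phi'(t)=-tB\Phi(t)+o(1)$. Therefore
\begin{equation}\label{indep}
\sup_{|h|\le1}\bigl|E_\pi he^{it\xi}-e^{-Bt^2/2}E_\pi h\bigr|\to0,\qquad t\in\R .
\end{equation}
With $h=1$ we see that $\xi$ tends to $\cN(0,B)$ under the mixture. The law of $Z^*$ in \eqref{coupling} does not depend on $u$. So $Z^*$ tends to $\cN(0,B)$, and then so does $\xi$ under $P_u^n$, uniformly in $u$. Since $E_0(Z^*)^2\to B$, this proves (a).

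The difference $\Delta=\sqrt n(T_n-T_n^*)$ is a function of the data, and $\sqrt n(T_n-\psi(u))=\Delta+\xi$. Every subsequence has a further subsequence along which, under the mixture, $(\Delta,\xi)$ converges in distribution in $[-\infty,\infty]\times\R$. By \eqref{indep}, the components of the limit $(\Delta_\infty,\xi_\infty)$ are independent. For bounded $w$ it follows that
$$E_\pi w(|\Delta+\xi|)\to Ew(|\Delta_\infty+\xi_\infty|)\ge Ew(|\xi_\infty|),$$
because $\cN(0,B)$ is symmetric and unimodal. Monotone convergence extends (b) to all $w$. In the situation of (c), the limit distribution is also that of $\Delta+\xi$ under the mixture. Hence $\Delta_\infty$ is finite, and (c) follows.
\end{proof}

\begin{rem}
The lower bound remains valid on all larger neighborhoods. The first order bound $B_1$ is thus the right one for radii between $n^{-1/2}$ and $n^{-1/4}$, but in general not beyond. For $m$ of order $n$ the larger radii matter, since already a normal mean of that dimension cannot be estimated consistently in Euclidean norm.
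\end{rem}

\begin{rem}
The estimator $T_n^*$ depends on $\theta_0$, which for the same reason cannot simply be replaced by a preliminary estimator. Formula \eqref{schur} suggests another route: estimate $\psi$ and $S$ efficiently within $\cP$, and then regress the first estimator on the second. This is the correction step of \cite{KS16}, with the substitution estimator of $S(\theta)$ replaced by one that is efficient in the present sense.
\end{rem}

\section{Efficient Estimator under Polynomial Constraints}\label{est}

Now let $\cP$ be the semiparametric model of all distributions on $\R^k$ with finite moments and nonsingular covariance matrix $\Gamma$. The parameter $\theta$ is the mean, and the distribution of $X-\theta$ is the nuisance parameter. The vector $X$ may consist of arbitrary functions of an underlying observation. Let $\psi$ and $S$ be polynomials of degree at most $J$ whose derivatives at $0$ have bounded norms. We call a sequence $P_n\in\cQ$ \emph{admissible} if
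$$\sup_{|v|=1}E|v^TX|^r\le C_r\ \text{ for all } r\ge1,\qquad\Gamma\ge c\,\Id,\qquad\dot S(\theta)\dot S^T(\theta)\ge c\,\Id .$$
The constants may depend on the sequence and need not be known.

For a polynomial $f$, let $\hat f$ be the $U$-statistic that estimates $f(\theta)$. It replaces each monomial by the average of the corresponding products of coordinates of distinct observations. Its orthogonal decomposition \cite{Hoe} is
$$\hat f-f(\theta)=\sum_{j\ge1}\frac1{j!\,(n)_j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}f^{(j)}(\theta)[X_{i_1}-\theta,\dots,X_{i_j}-\theta].$$
For polynomials of degree at most $J$ we put
\begin{equation}\label{V}
V(f,g)=n\Cov(\hat f,\hat g)=\sum_{j=1}^J\frac n{j!\,(n)_j}\bigl\langle f^{(j)}(\theta),\Gamma^{\otimes j}g^{(j)}(\theta)\bigr\rangle .
\end{equation}
The proof below shows that this agrees with the notation of Section \ref{scores}.

From a block of observations we estimate \eqref{V} as follows. Split the block into three parts of nearly equal size. Compute the $U$-statistic $F_j$ for $f^{(j)}(\theta)$ from the first part, and the $U$-statistic $G_j$ for $g^{(j)}(\theta)$ from the second. From disjoint pairs in the third part form the vectors $W=(X-X')/\sqrt2$. Replace the inner product in \eqref{V} by the average of $F_j[W_1,\dots,W_j]\,G_j[W_1,\dots,W_j]$ over a maximal collection of disjoint groups of $j$ such vectors. The resulting estimator $\hat V(f,g)$ is unbiased and bilinear in $(f,g)$.

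Let $N=\lceil(n/d)^{1/(4J+3)}\rceil$, and compute $\hat V_1,\dots,\hat V_N$ from $N$ disjoint blocks of size $n'=\lfloor n/N^2\rfloor$. Define vectors in $\R^d$ by
\begin{equation}\label{iter}
\lambda_0=0,\qquad\lambda_t=\lambda_{t-1}+N^{-1/2}\,\hat V_t(S,\psi-\lambda_{t-1}^TS),\qquad t=1,\dots,N.
\end{equation}
With $\hat\psi$ and $\hat S$ computed from the observations outside these blocks, our estimator is
\begin{equation}\label{estimator}
\tilde\psi_n=\hat\psi-\lambda_N^T\hat S .
\end{equation}

\begin{thm}\label{global}
Let $k=O(n)$ and $1\le d=o(n)$. Then $\tilde\psi_n$ is unbiased within $\cQ$. Let $P_n$ be an admissible sequence along which
$$V(\psi,\psi)-V(\psi,S)V(S,S)^{-1}V(S,\psi)\to B .$$
Under $P_n$, the error $\sqrt n(\tilde\psi_n-\psi(\theta))$ converges in distribution to $\cN(0,B)$, and its second moment converges to $B$.

The estimator is efficient in the following sense. For $0<a<1/(2J)$, statements (b) and (c) of Theorem \ref{mainthm} hold with $\Theta_n$ replaced by a set of distributions in $\cQ$ that lie within Hellinger distance $O(n^{-a})$ of $P_n$, and all sequences from these sets are admissible.
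\end{thm}

\begin{proof}
Write $\theta_0$ and $\Gamma$ for the mean and covariance matrix of $P_n$, and put $Y=\Gamma^{-1}(X-\theta_0)$. Let $\phi$ be smooth with compact support, with $|\phi|\le1/4$ and $\phi(x)=x$ near $0$. Consider the submodel of $\cP$ with densities
$$1+\phi(\tau^TY)-E_{P_n}\phi(\tau^TY),\qquad\tau\in\R^k,$$
with respect to $P_n$. These densities lie between $1/2$ and $3/2$, and their Hellinger distance to $P_n$ is $O(|\tau|)$. The mean is $\theta(\tau)=\theta_0+E_{P_n}(X-\theta_0)\phi(\tau^TY)$. It has bounded derivatives of each order, and all derivatives of $\theta(\tau)-\tau$ vanish at $0$. So (R1)--(R3) hold in the parameter $\tau$, and sequences in $\cQ$ with $\tau\to0$ are admissible.

At $\tau=0$ we have $\ell_1=Y$ and $\ell_j=0$ for $j\ge2$. The information operator of the unconstrained submodel is therefore block diagonal, with blocks $j!\,(n)_j\,n^{-j}(\Gamma^{-1})^{\otimes j}$. Thus its form $V$ is exactly \eqref{V}, and its efficient statistic for a polynomial $f$ is $\sqrt n(\hat f-f(\theta_0))$. Theorems \ref{proj} and \ref{mainthm} now give the lower bounds.

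Next, let $f$ and $g$ have degree at most $J$ and bounded derivatives at $\theta_0$. We claim that
\begin{equation}\label{varV}
\Var\hat V_t(f,g)\le CN^{4J+2}/n .
\end{equation}
For every tensor $T$ we have $E(T[W_1,\dots,W_j])^4\le C\|T\|_2^4$. Indeed, given $W_2,\dots,W_j$ the fourth moment is at most $C(\sum_iT[e_i,W_2,\dots,W_j]^2)^2$, with $e_i$ the coordinate vectors, and Minkowski's inequality and induction on $j$ apply. Hence, given $F_j$ and $G_j$, the $j$th term of $\hat V_t$ has variance at most $C|F_j|_n^2|G_j|_n^2/n'$. The orthogonal decomposition and Lemma \ref{tensor}(a) give
$$E|F_j|_n^2\le Cn^{1-j}\sum_{l=0}^{J-j}\frac{\|f^{(j+l)}(\theta_0)\|_2^2}{(n')^{l}}\le CN^{2J},$$
and the same holds for the independent tensor $G_j$. So the expected conditional variance obeys \eqref{varV}.

The conditional mean of the $j$th term is a bounded multiple of the two-sample $U$-statistic for the polynomial
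$$q(x,y)=n^{1-j}\langle f^{(j)}(x),\Gamma^{\otimes j}g^{(j)}(y)\rangle$$
at $(\theta_0,\theta_0)$. By Lemma \ref{tensor}(a), $q$ has bounded derivatives there. By the orthogonal decomposition and Lemma \ref{tensor}(a) again, the variance of this $U$-statistic is at most $C\sum_{l=1}^{2J}k^{l-1}/(n')^l\le CN^{4J}/n$. This proves \eqref{varV}.

We have $c\,\Id\le V(S,S)\le C\,\Id$, and $\lambda=V(S,S)^{-1}V(S,\psi)$ has bounded length. Given $\lambda_{t-1}$, the mean of $\lambda_t-\lambda$ is $(\Id-N^{-1/2}V(S,S))(\lambda_{t-1}-\lambda)$. Applying \eqref{varV} to each of the $d$ components, we find that $\alpha_t=E|\lambda_t-\lambda|^2$ satisfies
$$\alpha_t\le(1-cN^{-1/2})\,\alpha_{t-1}+\frac CN\cdot\frac{N^{4J+2}d}n\,(1+\alpha_{t-1}).$$
Since $N\to\infty$ and $N^{4J+2}d/n\to0$, we get $\alpha_N\le Ce^{-c\sqrt N/2}+CN^{-1/2}\to0$.

The vector $\hat S$ has mean zero within $\cQ$ and is independent of $\lambda_N$. Therefore $\tilde\psi_n$ is unbiased, and it differs from $\hat\psi-\lambda^T\hat S$ by $o(n^{-1/2})$ in $L_2$. The latter statistic uses $n-o(n)$ observations. Its symmetrization, which is an orthogonal projection, is the full sample $U$-statistic $\hat f$ for $f=\psi-\lambda^TS$. By \eqref{V} their variances differ by $o(1/n)$, so $nE(\tilde\psi_n-\hat f)^2\to0$. Finally, $V(f,f)\to B$, and $\sqrt n(\hat f-f(\theta_0))$ tends to $\cN(0,B)$ by Theorem \ref{mainthm}(a), applied to $f$ in the unconstrained submodel.
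\end{proof}

\begin{rem}
For $d=0$ the same proof shows that the $U$-statistic $\hat\psi$ is asymptotically normal and semiparametrically efficient for $k=O(n)$. This holds even when its degenerate components make up a nonvanishing share of its variance.
\end{rem}

\section{Examples}\label{ex}

Except in Example \ref{snr} we take $X\sim\cN(\theta,\Id)$. The scores are then Hermite polynomials in the sample mean $\bar X$, and
$$V(f,g)=\sum_{j=1}^J\frac{n^{1-j}}{j!}\langle f^{(j)}(\theta_0),g^{(j)}(\theta_0)\rangle .$$
This agrees with \eqref{V} up to $o(1)$. Under the conditions of Theorem \ref{global}, the estimator \eqref{estimator} is thus efficient in the normal model too.

\begin{exam}\label{sphere}\textbf{Mean on the unit sphere}

Let $S(\theta)=|\theta|^2-1$, $\psi(\theta)=\theta_1$, and $k/n\to\gamma$. For $J\ge2$ we have $V(\psi,\psi)=1$, $V(\psi,S)=2\theta_1$, and $V(S,S)\to4+2\gamma$. The bound is
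\begin{equation}\label{spherebound}
1-\frac{2\theta_1^2}{2+\gamma},
\end{equation}
and \eqref{estimator} attains it. The estimator of \cite{KS16} is $\bar X_1/|\bar X|$ here, which tends to $\theta_1/\sqrt{1+\gamma}$.

If $k/n\to\infty$, restrict $\theta$ to a subspace of dimension $\lfloor\gamma n\rfloor$ that contains $\theta_0$ and the first coordinate axis. This shows that \eqref{spherebound} is a lower bound for every $\gamma$. So $\bar X_1$ is efficient, and the constraint is of no use.
\end{exam}

\begin{exam}\textbf{Every order occurs}

For $j=2,\dots,K$, take symmetric tensors $H_j$ on $\R^n$ with $\|H_j\|\le C$ and $\|H_j\|_2^2=j!\,n^{j-1}$. They may be obtained by rescaling symmetrized tensors with independent standard normal entries. With high probability such a tensor has entrywise norm of order $n^{j/2}$, and norm $O(\sqrt n)$ by a union bound over a net of the sphere. Write $\theta=(x,y)\in\R^n\times\R$, and estimate $y$ near $\theta_0=0$ under the constraint
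$$y=\sum_{j=2}^KH_j[x,\dots,x]/j!\,.$$
For $J\le K$ we have $V(\psi,\psi)=V(\psi,S)=1$ and $V(S,S)=J$, so $B_J\to1-1/J$. As the radius passes $n^{-1/4},n^{-1/6},n^{-1/8},\dots$, the minimax risk jumps from $0$ to $1/2,2/3,3/4,\dots$
\end{exam}

\begin{exam}\label{snr}\textbf{Signal to noise ratio known}

We observe $(Y,Z)$ with $Y=Z^T\beta+\sigma e$, where $Z\sim\cN(0,\Id_p)$ and $e\sim\cN(0,1)$ are independent and $p/n\to\gamma$. We estimate $\sigma^2$ near $(\beta_0,1)$ under the constraint $|\beta|^2=\rho\sigma^2$, with $\rho>0$ known.

Use the parameters $b=\beta-\beta_0$ and $\tau=\sigma^2+|b|^2$, and put $R=Y-Z^T\beta_0$. As in \cite{Dic}, the averages of $R_i^2$, of $R_i\beta_0^TZ_i$, and of $R_iR_lZ_i^TZ_l$ over $i\ne l$ estimate $\tau$, $\beta_0^Tb$ and $|b|^2$ without bias. At the base point they are uncorrelated, and $n$ times their variances tend to $2$, $\rho$ and $2\gamma$.

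After centering, the first two are first order scores. The second order score for $b$ is $(R^2-1)(ZZ^T-\Id)$, whose trace has variance $4p$. By \eqref{ZA}, $\sqrt n$ times the third average is therefore within $o(1)$ of a score of order two. So for every $J\ge2$ these three variances determine $V$ up to $o(1)$. Since $\psi=\tau-|b|^2$ and $S=\rho+2\beta_0^Tb+(1+\rho)|b|^2-\rho\tau$, formula \eqref{schur} gives
$$B_J\to\frac{4\rho+2\gamma(1+2\rho)}{\rho(2+\rho)+\gamma(1+\rho)^2},\qquad J\ge2 .$$
The first order bound $4/(2+\rho)$ is the value at $\gamma=0$.
\end{exam}

\begin{exam}\label{many}\textbf{As many constraints as observations}

Theorem \ref{global} fails for $d=n$. Let $\theta=(x,y,\beta)\in\R^n\times\R^n\times\R$, $S(\theta)=y-\beta x$, and $\psi(\theta)=\beta$. At base points with $|x_0|\to1$ and $\beta_0\to0$, the $U$-statistic for $\beta+x_0^TS/2$ shows that $B_J\le1/2+o(1)$ for all $J$.

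Now draw $x$ from $\cN(0,\Id/n)$, so that $|x|\to1$ in probability. The sample means of corresponding $x$- and $y$-coordinates, multiplied by $\sqrt n$, become $n$ independent centered normal pairs with variances $2$ and $1+\beta^2$ and covariance $\beta$. Each pair has Fisher information $1/2$ at $\beta=0$, and each observation on the last coordinate has information $1$. By the classical local asymptotic minimax theorem \cite{Haj72}, applied with truncated quadratic loss, every estimator has asymptotic risk at least $2/3$ along some sequence of such base points. The local bound is attainable at each point, but not by a single estimator. This effect is familiar from regression with many instruments \cite{Hahn,CJ}.
\end{exam}

\begin{exam}\textbf{Constraints of finite smoothness}

Without bounds on all derivatives, a constraint can become useless well below dimension $n$. Let $\theta=(x,y)\in\R^m\times\R$ with $m=O(n)$. We estimate $y$ under $y=g(x)$, where only the derivatives of $g$ of orders $1,\dots,s$ are assumed bounded, $s\ge2$. The threshold is $m\asymp n^{1-1/s}$. The exponent and both arguments come from functional estimation \cite{Nem,KZ}.

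If $m=o(n^{1-1/s})$, a preliminary estimator $\bar x$ based on $o(n)$ observations achieves $|\bar x-x|^s=o_p(n^{-1/2})$. Estimate the Taylor polynomial of $g$ of degree $s-1$ at $\bar x$ by its $U$-statistic from the other observations. By Lemma \ref{tensor}(a), this estimates $g(x)$ with asymptotic variance $|\dot g(x)|^2$. Average it with the sample mean of the last coordinate, using weights proportional to $1$ and $|\dot g(\bar x)|^2$. The result attains $B_1=|\dot g|^2/(1+|\dot g|^2)$.

If $m/n^{1-1/s}\to\infty$, put $r^2=m/(16n)$. By the Varshamov--Gilbert bound there are at least $e^{m/8}$ points $x$ of length $r$ at mutual distance at least $r$. Their likelihood ratios with respect to $x=0$ have second moment $e^{m/16}$. Fix numbers $t_1,\dots,t_K$, discard fewer than $K$ points, and divide the rest at random into $K$ equal groups. The average likelihood ratio in a group has expected squared $L_2$-distance $O(Ke^{-m/16})$ from the overall average. So for some division the $K$ mixtures are asymptotically indistinguishable from the first $m$ coordinates.

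Let $g$ equal $t_l/\sqrt n$ on group $l$, using disjoint smooth bumps of radius $r/2$. Since $\sqrt n\,r^s\to\infty$, its first $s$ derivatives tend to zero uniformly, and so does $B_1$. Yet the minimax risk over the constraint set is asymptotically at least that of estimating $t\in\{t_1,\dots,t_K\}$ from one $\cN(t,1)$ observation. This can be made arbitrarily close to the unconstrained risk $1$.
\end{exam}

\section{Conclusion}\label{concl}

In smooth models of dimension $O(n)$, the Bhattacharyya bounds take over the role of the Cram\'er--Rao bound in the convolution and local asymptotic minimax theorems. The radius of the neighborhood determines which order applies. This holds for any number of equality constraints. With $o(n)$ constraints the bound is the projection formula
$$V(\psi,\psi)-V(\psi,S)V(S,S)^{-1}V(S,\psi),$$
and for polynomial constraints on a mean the estimator \eqref{estimator} attains it throughout the model. We have not treated the boundary radii $n^{-1/(2J)}$. It also remains open in which other models one estimator attains the local bounds at all points; by Example \ref{many}, this is not always possible.

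\appendix
\section{Existence of a Prior That Is Flat for a Given Operator}\label{app}

\begin{lem}\label{prior}
Let $m\le Cn$, $\|A\|\le C$, and $\delta=cn^{-a}$ with $0<a<1/(2J)$. There are smooth probability densities $\pi$ supported in $\{u\in\R^m:|u|\le\delta\}$ such that $\int|D_A^*\pi|\to0$, where $D_A^*\pi=\sum_j(-1)^jn^{1/2-j}\langle A_j,\pi^{(j)}\rangle$.
\end{lem}

\begin{proof}
Substitute $u=\delta x$. Then $D_A^*$ becomes $\eta D$, where
$$Df=\sum_{j=1}^Jn^{1-j}\langle\tilde A_j,f^{(j)}\rangle,\qquad\tilde A_j=(-1)^j\delta^{J-j}A_j,\qquad\eta=n^{-1/2}\delta^{-J}.$$
The tensors $\tilde A_j$ have bounded norms, and $\eta=O(n^{-2\kappa})$ with $\kappa=(1-2aJ)/4>0$. It suffices to find smooth densities $f$ supported in the unit ball with $\int|Df|=O(n^\kappa)$. We obtain them by averaging a positive approximate solution of $\partial_tf_t=Df_t$ over $0\le t\le t_0=n^{-\kappa}$.

For smooth $W$, the formula of Fa\`a di Bruno gives $De^{nW}=nF(W)e^{nW}$, where
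\begin{equation}\label{F}
F(W)=\sum_{j=1}^J\sum_{\p}n^{|\p|-j}\Bigl\langle\tilde A_j,\bigotimes_{b\in\p}W^{(|b|)}\Bigr\rangle
\end{equation}
and $|\p|$ is the number of blocks. Call a sequence of polynomials on $\R^m$ \emph{tame} if their degrees are bounded and their values and derivatives are bounded in norm on the unit ball. Each term of \eqref{F} is multilinear in its $|\p|$ copies of $W$. Replace these copies by any tame polynomials. By Lemma \ref{tensor}(b) and the product rule the result is tame, because the factor $m^{j-|\p|}$ from that lemma is offset by $n^{|\p|-j}$.

Let $W_0(x)=-K|x|^2/2$, with $K$ a constant to be chosen. Recursively, let $(r+1)W_{r+1}$ be the coefficient of $t^r$ in $F(W_0+tW_1+\dots+t^rW_r)$. Each $W_r$ is tame. Fix an integer $R\ge1/\kappa$, and put $W^t=\sum_{r=0}^Rt^rW_r$. Then $\partial_tW^t-F(W^t)$ is a polynomial in $t$ of bounded degree with tame coefficients, and the coefficients of $t^0,\dots,t^{R-1}$ vanish.

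Let $g_t=c_ne^{nW^t}$, where $c_n$ makes $g_0$ the density of $\cN(0,\Id/(Kn))$. For $|x|\le1$ and $0\le t\le t_0$ we obtain
\begin{equation}\label{residual}
|\partial_tg_t-Dg_t|\le Cn\,t_0^R\,g_t\le Cg_t,\qquad g_t\le e^{Cnt_0}g_0 .
\end{equation}
By Markov's inequality, $\int_{|x|\ge1/2}g_0\le2^{m/2}e^{-Kn/16}$. Choose $K$ such that this is at most $e^{-n}$.

Let $\chi$ be a fixed smooth function of $|x|^2$ with values in $[0,1]$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Put $f_t=\chi g_t$ and $z(t)=\int f_t$. The function $Df_t-\chi Dg_t$ vanishes outside $1/2\le|x|\le1$. By Leibniz's rule and Lemma \ref{tensor}(b), it is bounded there by $Cg_t$. Its $L_1$-norm is thus at most $Ce^{Cnt_0-n}=o(1)$. With \eqref{residual} this gives, uniformly in $t\le t_0$,
\begin{equation}\label{L1}
\int|\partial_tf_t-Df_t|\le Cz(t)+o(1).
\end{equation}
As $D$ has no term of order zero, $\int Df_t=0$. Hence $|z'(t)|\le Cz(t)+o(1)$. Since $z(0)\to1$ and $t_0\to0$, Gronwall's inequality shows that $z(t)\to1$ uniformly on $[0,t_0]$.

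The smooth nonnegative function $f=t_0^{-1}\int_0^{t_0}f_t\,dt$ therefore has integral tending to $1$. By \eqref{L1},
$$\int|Df|\le t_0^{-1}\int|f_{t_0}-f_0|+C=O(n^\kappa).$$
Normalizing $f$ and undoing the substitution, we get $\int|D_A^*\pi|=O(n^{-\kappa})$.
\end{proof}

\end{document}
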